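# Simulating Langevin dynamics near equilibrium using measure-preserving anticipative shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of gradient queries needed to reproduce the joint law of a Langevin diffusion at prescribed times, assuming only that $\nabla V$ is Lipschitz. Girsanov bounds charge a discretization for its whole pathwise error. We remove most of this error by an anticipative transformation that preserves Wiener measure, and show that near equilibrium the rest is essentially the quadrature error of an analytic function. For a bounded number of observations, this gives explicit midpoint schemes with $\mathsf{KL}$ error $\varepsilon^2$ after $\widetilde O(d^{1/5}\varepsilon^{-2/5})$ queries for the stationary underdamped diffusion, and $\widetilde O(d^{1/4}\varepsilon^{-1/2}+\Sigma^{1/3}\varepsilon^{-2/3})$ queries for the overdamped diffusion. Here $\Sigma$ is the relative entropy dissipated along the trajectory, and its exponent is optimal among all algorithms. Neither convexity nor third derivatives are needed.

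## 1 Introduction

Let $V:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient. The overdamped and underdamped Langevin diffusions are

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\tag{LD}$$

$$dX_t=P_t\,dt,\qquad dP_t=-\{P_t+\nabla V(X_t)\}\,dt+\sqrt2\,dB_t.\tag{ULD}$$

Their stationary laws are $\pi\propto e^{-V}$ and $\boldsymbol\pi=\pi\otimes N(0,I_d)$.

Sampling asks for one draw from $\pi$. Autocorrelations and transition probabilities depend instead on the law of the process at several times. Writing $Z_t$ for the state, we therefore consider the *simulation problem*: given $Z_0$ and an oracle for $\nabla V$, generate a sequence whose joint law is close to that of $(Z_0,Z_\ell,\dots,Z_{M\ell})$.

Zhang [Zha25] obtained process-level bounds for midpoint schemes from an anticipating Girsanov theorem. That work points out that these bounds are governed by the pathwise error and cannot benefit from a smaller weak error. For (LD) they require order $d/\varepsilon^2$ queries. Improving the pathwise error has limited reach: even for (ULD), constant pathwise accuracy costs $d^{1/3}$ queries in the model of [CLW21].

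We show that much less suffices near equilibrium. Anticipation lets us compare a scheme with a diffusion driven by a *different* Brownian motion, and most of the pathwise error disappears in this comparison.

### 1.1 Related work

**Simulation.** Under a Lipschitz gradient alone, the best dimension dependence we know of is $d^{1/2}$ for (LD) and $d^{1/3}$ for (ULD). Both follow from the randomized midpoint method [SL19] and shifted composition [AC24, ACZ25]. Chen, Chewi, Rakhlin and Zhang [CCRZ26] attain $d^{1/3}$ for (ULD) by rejection sampling on path space. They reach $d^{1/5}$ from a warm start when the Hessian is Lipschitz in Frobenius norm. Their bounds are polylogarithmic in $1/\varepsilon$ and hold in Rényi divergence, so our improvement concerns dimension and smoothness only.

**Sampling from $\pi$.** The $d^{1/4}$ guarantee of [Zha25] concerns the terminal law and assumes control of $\nabla^3V$. For strongly convex $V$ without such control, [CCLZ26] proves Wasserstein sampling rates $d^{1/3}$ and $d^{1/4}$ for deterministic overdamped and underdamped midpoint schemes. Well-conditioned targets can even be sampled with $d^{o(1)}$ queries [Ope26]. These guarantees concern the stationary law and do not give the transition law.

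**Gaussian smoothing and anticipating calculus.** A centered perturbation of a Gaussian changes its law only to second order. This principle is used for SDEs in [Dav14, KN24, SN25, CCLZ26]. The account in [CCLZ26, §3] includes perturbations that depend on the Gaussian. Lemma 3 is a version of this principle, for which we claim no novelty. Its proof uses flows on Wiener space, which go back to [Cru83]. Our quadrature is a randomly shifted form of the classical tanh rule [Ste93].

### 1.2 Approach

Over a short window, the endpoint of the diffusion or of a scheme is a Gaussian vector plus a small Lipschitz functional of the Brownian path. A measure-preserving flow replaces this functional by its conditional expectation given the Gaussian vector. It remains to integrate the *conditional mean* of the force over time.

In high dimension, the direct estimates only show that this conditional mean is Lipschitz in time. Our main observation is that near equilibrium it is close to an analytic function, with only a factor $\sqrt d$ in the error. For (LD), this follows from Mehler's formula after centering at the midpoint of the step. For (ULD), we express its two-time correlations through the reversible semigroup of (LD) and use the spectral theorem.

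### 1.3 Contributions

For a bounded number of observations, our results are as follows.

- Stationary (ULD) can be simulated with $\widetilde O(d^{1/5}\varepsilon^{-2/5})$ queries (Theorem 13). This lowers the exponent $1/3$ to a value previously reached under a Frobenius-Lipschitz Hessian.
- (LD) can be simulated with $\widetilde O(d^{1/4}\varepsilon^{-1/2}+\Sigma^{1/3}\varepsilon^{-2/3})$ queries, where $\Sigma$ is the dissipated relative entropy (Theorem 12). Near equilibrium, the rate $d^{1/4}\varepsilon^{-1/2}$ of [Zha25] thus holds for joint laws, without momentum, convexity or third derivatives.
- Every algorithm for (LD) needs $\Omega(\Sigma^{1/3})$ queries in the worst case (Theorem 14). At constant accuracy, Theorem 12 is therefore optimal up to logarithms whenever $\Sigma\ge d^{3/4}$.

We do not prove that the exponents $1/4$ and $1/5$ are optimal.

### 1.4 Organization

§2 fixes notation. §3 treats one overdamped step and introduces the measure-preserving shift. §4 defines the schemes and bounds their transport errors. §5 converts these to $\mathsf{KL}$ bounds. Deferred proofs are in the appendices.

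## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. In an identity between random vectors, $O(\delta)$ denotes a term with $\|\cdot\|\lesssim\delta$. Implied constants are absolute, and $\widetilde O$ hides logarithms of the parameters. All step lengths and lags are at most a small absolute constant $\ell_0$. We put $b=-\nabla V$.

**Assumption 1.** $V\in C^2(\mathbb R^d)$, $-I_d\preceq\nabla^2V\preceq I_d$, and $e^{-V}$ is integrable.

This is assumed throughout. A general smoothness constant $\beta$ is recovered by rescaling: replace $\ell$ by $\beta\ell$ for (LD), and by $\sqrt\beta\,\ell$ for (ULD) with friction $\sqrt\beta$.

**General notions.** Let $\mathsf{FI}(\mu)=\mathbb E_\mu|\nabla\log\mu-b|^2$. Integration by parts and $|\operatorname{div}b|\le d$ give

$$\mathbb E_\mu|b|^2\le \mathsf{FI}(\mu)+2d.\tag{2.1}$$

For the marginals $\mu_t$ of (LD), the reverse local log-Sobolev inequality [BGL14, Theorem 5.5.2], integrated against $\pi$, gives

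$$t\,\mathsf{FI}(\mu_t)\lesssim \mathsf{KL}(\mu_0\|\pi)-\mathsf{KL}(\mu_t\|\pi),\qquad t\le1.\tag{2.2}$$

The Gaussian Talagrand and log-Sobolev inequalities give

$$W_2^2\big(\mu,N(c,s^2I_d)\big)\le s^4\,\mathbb E_{x\sim\mu}\big|\nabla\log\mu(x)+(x-c)/s^2\big|^2.\tag{2.3}$$

**A common form.** For (LD), set $r=1$, $Z=X$, $A=0$, $\mathcal E(t)v=v$ and $|z|_t=|z|$. For (ULD), set $r=2$, $Z=(X,P)$, $k(t)=1-e^{-t}$, and

$$A(x,p)=(p,-p),\qquad \mathcal E(t)v=(k(t)v,e^{-t}v),\qquad |(x,p)|_t^2=|x|^2/t^2+|p|^2.$$

Let $\|\cdot\|_t$ be the corresponding $L^2$ norm. The letter $X$ always denotes the position component of $Z$. In both cases,

$$Z_t=\bar Z_t+\int_0^t\mathcal E(t-s)b(X_s)\,ds,\qquad \bar Z_t=e^{tA}Z_0+\sqrt2\int_0^t\mathcal E(t-s)\,dB_s.$$

The Euler step $Z_t^{(0)}$ replaces $b(X_s)$ by $b(X_0)$.

We have $|\mathcal E(s)v|_t\lesssim|v|$ for $s\le t$. In the norm $|\cdot|_t$, the covariance of $\bar Z_t$ given $Z_0$ is comparable to $t$ times the identity. Consequently, every state $y$ can be written as

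$$y=\int_0^t\mathcal E(t-s)\chi_s\,ds,\qquad \chi\text{ linear in }y,\qquad \int_0^t|\chi_s|^2ds\lesssim|y|_t^2/t.\tag{2.4}$$

**Schemes.** A *causal scheme* of duration $t$ first draws auxiliary randomness, which fixes times $t_i\in[0,t]$, coefficients $c_{ij}$, and signed measures $\omega_i$ on $[t_i,t]$. It makes finitely many queries and returns

$$\bar Z_t+\sum_i\int\mathcal E(t-s)g_i\,\omega_i(ds),\qquad g_i=b\Big(\bar X_{t_i}+\sum_{j<i}c_{ij}g_j\Big).$$

We require $c_{ij}=0$ unless $t_j\le t_i$, and

$$\sum_j|c_{ij}|\lesssim t,\qquad \sum_i\int(t-s)^{-1/2}|\omega_i|(ds)\lesssim\sqrt t.\tag{2.5}$$

By induction, $g_i$ is a $2$-Lipschitz function of $(\bar X_s)_{s\le t_i}$ in the supremum norm.

A random map is *admissible* if it returns $\bar Z_t+F(\bar X)$ where, for each value of the auxiliary randomness,

$$|F(\bar X)-F(\bar X')|_t\lesssim t\sup_{s\le t}|\bar X_s-\bar X'_s|.\tag{2.6}$$

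Causal schemes are admissible. So are the exact dynamics, by Grönwall's inequality, and concatenations of three admissible maps of comparable durations. In $|\cdot|_t$, the functional $F$ is $O(t^r)$-Lipschitz in $Z_0$ and $O(t^{r+1/2})$-Lipschitz along Cameron–Martin shifts of $B$.

For kernels $K,K'$ of duration $t$ and a starting law $\mu$, define the *transport error* and the *mean error*, both in the norm $|\cdot|_t$, by

$$\mathcal D^2=\mathbb E_{z\sim\mu}W_2^2(\delta_zK,\delta_zK'),\qquad \mathcal M^2=\mathbb E_{z\sim\mu}\big|\operatorname{mean}(\delta_zK)-\operatorname{mean}(\delta_zK')\big|_t^2.$$

**Logistic midpoints.** Given $\theta\in(0,1/2)$, let $R=\lceil\log(1/\theta)\rceil$ and $u(y)=(1+e^{-y})^{-1}$. Draw a shift $U\sim\mathrm{Unif}[0,1]$ and set

$$\nu=\frac1R\sum_{i=-R^2}^{R^2-1}u'(y_i)\,\delta_{u(y_i)},\qquad y_i=\frac{i+U}R.$$

**Lemma 1.**

(a) $\mathbb E\nu$ is Lebesgue measure on a subinterval of $[0,1]$ of length at least $1-2\theta$.

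(b) For every $U$, $\int(1-u)^{-1/2}\nu(du)\lesssim1$.

(c) For every $U$, and every $f$ holomorphic and bounded by $1$ on the open disc with diameter $[0,1]$, we have $|\int f\,d(\nu-\mathrm{Leb})|\lesssim\theta$.

The proof is in Appendix B.

## 3 Measure-preserving shifts

### 3.1 Warm-up: an overdamped step seen from its midpoint

**Lemma 2.** For (LD), let $X_0\sim\mu$, $\mathsf I=\mathsf{FI}(\mu)$, and

$$\phi(u)=\mathbb E\big[b(X^{(0)}_{ut})-b(X_0)\,\big|\,X_0,B_t\big].$$

For every value of $U$,

$$\Big\|\int\phi\,d(\nu-\mathrm{Leb})\Big\|\lesssim t\sqrt{\mathsf I}+t^{3/2}\sqrt d+\theta\sqrt{\mathsf I+d}.$$

**Proof.** Put $s^2=t/2$, $G=B_t/\sqrt t$, $Y=X_0+sG$ and $c=Y+s^2b(Y)$. Given $Y$, the density of $X_0$ is proportional to $\mu(x)e^{-|x-Y|^2/2s^2}$. Its score relative to $N(c,s^2I_d)$ is $\nabla\log\mu(x)-b(Y)$. By (2.3), there is a standard Gaussian $\xi$, independent of $Y$, with

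$$\|X_0-c-s\xi\|\le s^2\|\nabla\log\mu(X_0)-b(Y)\|\le s^2(\sqrt{\mathsf I}+s\sqrt d)=:\delta.$$

Let $\rho=1-2u$. The Brownian bridge decomposition gives a standard Gaussian $\zeta$, independent of $(X_0,G,\xi)$, such that

$$\begin{aligned}X^{(0)}_{ut}&=\rho X_0+(1-\rho)\{Y+s^2b(X_0)\}+s\sqrt{1-\rho^2}\,\zeta\\&=c+s\big(\rho\xi+\sqrt{1-\rho^2}\,\zeta\big)+O(\delta).\end{aligned}$$

Conditionally on $Y$, expand $b(c+s\xi)=\sum_nb_n$ into its orthogonal Hermite components. Mehler's formula gives

$$\phi(u)=\sum_{n\ge0}(1-2u)^nb_n-b(X_0)+O(\delta).$$

Every function $(1-2u)^n$ is bounded by $1$ on the disc of Lemma 1(c). By orthogonality, the quadrature error is therefore $O(\theta\|b(c+s\xi)\|+\theta\|b(X_0)\|+\delta)$. Conclude with (2.1). ∎

### 3.2 A shift with density one

We now show that such conditional means determine the law, up to second order.

**Lemma 3.** Let $G\sim N(0,I_m)$ be a vector of Wiener integrals. Let $F$ be an $\mathbb R^m$-valued functional of $B$ that is $L$-Lipschitz along Cameron–Martin shifts. Then

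$$W_2\big(\operatorname{law}(G+F),\operatorname{law}(G+\mathbb E[F\mid G])\big)\le3L^2\sqrt m.$$

**Proof.** By conditioning on finitely many Wiener integrals and using martingale convergence, we may assume $F=F(G,\Xi)$. Here $\Xi$ is a finite-dimensional standard Gaussian independent of $G$, and $F$ is $L$-Lipschitz. Put

$$\bar F(g)=\mathbb EF(g,\Xi),\qquad f=F-\bar F,\qquad \psi=\langle g,f\rangle-\operatorname{div}_gf.$$

Then $\mathbb E[\psi\mid G]=0$. The $L^2$ bound for Skorohod integrals [Nua06, Proposition 1.3.1] and the Poincaré inequality in $\Xi$ give

$$\|\psi\|^2\le\|f\|^2+\mathbb E|\nabla_gf|_{\rm HS}^2\le\mathbb E|\nabla F|_{\rm HS}^2\le mL^2.$$

Let $\mathcal N=-\Delta_\xi+\xi\cdot\nabla_\xi$, and define the vector field

$$v=(f,\,-\nabla_\xi\mathcal N^{-1}\psi).$$

Since $\mathcal N$ has spectral gap $1$, we have $\|v\|^2\le2mL^2$. For every test function $\varphi$,

$$\mathbb E\langle v,\nabla\varphi\rangle=\mathbb E[\varphi\psi]-\mathbb E[\varphi\psi]=0.$$

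Thus the Gaussian measure is a stationary solution of the continuity equation with square-integrable velocity $v$. The superposition principle [AGS08, Theorem 8.2.1] gives a random integral curve $w_s=(G_s,\Xi_s)$ of $v$ that is standard Gaussian at each $s\in[0,1]$. In particular, $\|w_s-w_0\|\le s\|v\|$. Now

$$G_1+\bar F(G_1)-G_0-F(w_0)=\int_0^1\{f(w_s)-f(w_0)\}\,ds+\bar F(G_1)-\bar F(G_0).$$

As $f$ is $2L$-Lipschitz, the right side has norm at most $2L\|v\|$. ∎

**Corollary 4.** Let $Z_t,Z_t'$ be the outputs of two admissible maps with the same start and the same Brownian motion. Let $\mathbf U$ collect their auxiliary randomness. Then

$$\mathcal D\lesssim\big\|\mathbb E[Z'_t-Z_t\mid Z_0,\bar Z_t,\mathbf U]\big\|_t+t^{2r+1/2}\sqrt d.$$

**Proof.** Condition on $(Z_0,\mathbf U)$ and standardize $\bar Z_t$. Apply Lemma 3 to both maps with $L\lesssim t^r$. Undoing the standardization costs a factor $\sqrt t$. Finally, average using the convexity of $W_2^2$. ∎

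These errors accumulate as in the classical mean-square theorem [MT04]. The proof is in Appendix B.

**Lemma 5.** For $1\le i\le m$, let $K_i,K_i'$ be kernels of admissible maps of duration $\tau_i$, with $\sum_i\tau_i\le\lambda$. Let $\mathcal D_i,\mathcal M_i$ be their errors under $\mu K_1\cdots K_{i-1}$. The two chains, started at a common $z\sim\mu$, can be coupled so that at every step

$$\|Z_j-Z_j'\|_\lambda^2\lesssim\sum_i\big(\mathcal D_i^2+\lambda\mathcal M_i^2/\tau_i\big).$$

**User's guide.** Each application has four parts.

- (A) Identify the leading pathwise error as a quadrature error.
- (B) Bound its conditional mean and apply Corollary 4.
- (C) Accumulate the errors over a block using Lemma 5.
- (D) Pass to $\mathsf{KL}$ using blocks that shrink near the observation times.

## 4 Applications

### 4.1 LM–LMC

Given a step size $h$, take independent logistic rules $\nu_1,\nu_2$ with $\theta=h^2$. For $t\le h$, define

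$$X_t^{(j)}=X_t^{(0)}+t\int\big\{b(X^{(j-1)}_{ut})-b(X_0)\big\}\,\nu_j(du),\qquad j=1,2.\tag{LM–LMC}$$

The step returns $X_h^{(2)}$ and uses $O(\log^4(1/h))$ queries.

**Lemma 6.** Consider a block of length $\lambda$ made of steps of size $h$. If $\mathsf{FI}(\mu_t)\le\mathsf I$ on the block, its transport error relative to (LD) satisfies

$$\mathcal D^2\lesssim\lambda\,(dh^4+\mathsf Ih^3).$$

**Proof.** Put $\delta=\sqrt{hd}+h\sqrt{\mathsf I}$ and $\varsigma=h^{5/2}\sqrt d+h^2\sqrt{\mathsf I}$, so that $h^2\delta\le\varsigma$. Consider one step started from a marginal of (LD).

*Part (A).* By (2.1) and Grönwall's inequality, $X_t$ and all the $X_t^{(j)}$ equal $X_0+O(\delta)$, uniformly in the shifts. Hence they all equal $X_t^{(0)}+O(h\delta)$. For $j=1,2$, it follows that

$$X_t^{(j)}-X_t=t\int\big\{b(X^{(0)}_{ut})-b(X_0)\big\}\,(\nu_j-\mathrm{Leb})(du)+O(h^2\delta).$$

*Part (B).* By Lemma 2 and Corollary 4, the transport error between $X_t^{(j)}$ and $X_t$ is $O(\varsigma)$, for $j=1,2$ and every $t\le h$. By Lemma 1(a),

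$$\mathbb E[X_h^{(2)}-X_h\mid X_0]=\int_0^h\mathbb E\big[b(X_t^{(1)})-b(X_t)\,\big|\,X_0\big]\,dt+O(h\theta\delta).$$

The integrand depends only on the two conditional laws, and $b$ is $1$-Lipschitz. The case $j=1$ therefore bounds the mean error of the step by $O(h\varsigma)$.

*Part (C).* Lemma 5 gives $\mathcal D^2\lesssim(\lambda/h)\varsigma^2$. ∎

### 4.2 LM–ULMC

Divide a step of length $\tau$ into $n=\lceil\tau^{-1/2}/c_0\rceil$ *cells* of length $h=\tau/n\asymp\tau^{3/2}$. The small absolute constant $c_0$ is fixed in Appendix A.1. Place a rescaled logistic rule with $\theta=\tau^6$ on each cell, with independent shifts. Their sum approximates Lebesgue measure on $[0,\tau]$.

Let $\boldsymbol\nu_1,\boldsymbol\nu_2$ be two independent such sums, and define

$$Z_t^{(j)}=Z_t^{(0)}+\int_{[0,t]}\mathcal E(t-s)\big\{b(X_s^{(j-1)})-b(X_0)\big\}\,\boldsymbol\nu_j(ds),\qquad j=1,2.\tag{LM–ULMC}$$

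The step returns $Z_\tau^{(2)}$ and uses $\widetilde O(\tau^{-1/2})$ queries.

**Part (A): The pathwise error.** Start from $\boldsymbol\pi$, so that $\|X_t-X_s\|\le|t-s|\sqrt d$.

Let $f$ be a process independent of $\boldsymbol\nu_j$, with $f_0=0$ and $\|f_t-f_s\|\le K|t-s|$. Then

$$\Big\|\int f\,d(\boldsymbol\nu_j-\mathrm{Leb})\Big\|\lesssim K(\sqrt n\,h^2+\theta\tau^2)\lesssim K\tau^{11/4}.\tag{4.1}$$

Indeed, on each cell subtract the value of $f$ at the left endpoint. The constant part is integrated with relative error $O(\theta)$. The remaining errors have norm $O(Kh^2)$ and are independent given $f$. Their conditional means have norm $O(\theta Kh^2)$.

We have $\|X_t^{(0)}-X_t\|\lesssim\tau^3\sqrt d$. Apply (4.1) to $f_s=k(t-s)\mathbf 1_{s\le t}\{b(X_s)-b(X_0)\}$, for which $K\lesssim\tau\sqrt d$. This gives $\|X_t^{(1)}-X_t\|\lesssim\tau^{15/4}\sqrt d$. Hence, in the norm $\|\cdot\|_\tau$,

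$$\begin{gathered}Z_\tau^{(2)}-Z_\tau=\bar e+O(\tau^{19/4}\sqrt d),\\ \bar e=\int\mathcal E(\tau-s)\{b(X_s)-b(X_0)\}\,(\boldsymbol\nu_2-\mathrm{Leb})(ds).\end{gathered}\tag{4.2}$$

A second use of (4.1) gives $\|\bar e\|_\tau\lesssim\tau^{11/4}\sqrt d$.

**Part (B): The conditional mean.** Conditioning on the ends of a step leaves almost no randomness near those ends. We therefore condition on the ends of a larger window.

A *window* $[0,T]$ consists of three consecutive steps. The middle one has length $\tau$, and the other two have lengths in $[\tau/2,2\tau]$. Let $Z$ be the stationary solution of (ULD), and let $\mathcal G=\sigma(Z_0,\bar Z_T)$. Write $\bar e=\sum_C\bar e_C$ for the error (4.2) of the middle step along $Z$, split over its cells.

**Lemma 7.** For every cell $C$ and every value of its shift, $\|\mathbb E[\bar e_C\mid\mathcal G]\|_\tau\lesssim h\tau^3\sqrt d$.

This gains a factor $h$ over the pathwise bound $h^2\sqrt d$. The proof is in Appendix A.1.

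**Lemma 8.** On a window, let $K$ use the exact dynamics on the middle step and let $K'$ use (LM–ULMC) there. On each outer step, let both use the same one of these two kernels. Under $\boldsymbol\pi$,

$$\mathcal D\lesssim\tau^{17/4}\sqrt d,\qquad\mathcal M\lesssim\tau^{19/4}\sqrt d.$$

**Proof.** Drive both maps with the same Brownian motion and shifts. By (4.2), the state after the first step is within $O(\tau^{11/4}\sqrt d)$ of the exact state.

By (2.6), the error of the middle step is an $O(\tau^2)$-Lipschitz function of its starting point. The same holds for the nonlinear part of the third step, whose length we call $\tau'$. Thus the outputs differ by

$$e^{\tau'A}\bar e+O(\tau^{19/4}\sqrt d).$$

Averaging $\bar e$ over its shifts leaves $O(\theta\sqrt d)$, which bounds $\mathcal M$.

Given $\mathcal G$, the vectors $\mathbb E[\bar e_C\mid\mathcal G,\mathbf U]$ are independent, with means of norm $O(h\theta\sqrt d)$. By Lemma 7, their sum has norm

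$$O\big(\sqrt n\,h\tau^3\sqrt d\big)=O(\tau^{17/4}\sqrt d).$$

Corollary 4 adds only $O(\tau^{9/2}\sqrt d)$. ∎

**Part (C): Blocks.** When $\lambda/\lambda_*$ is a power of two, the *graded partition* of $[0,\lambda]$ has breakpoints $2^j\lambda_*$ and $\lambda-2^j\lambda_*$, for all $j\ge0$ with $2^j\lambda_*\le\lambda/2$. Its end pieces have length $\lambda_*$, and neighboring lengths differ by a factor of at most two.

Fix $\tau_*\le1$ such that $\tau_*/\lambda_*$ is a power of two and $\lambda_*\lesssim\tau_*^3$. In the graded partition, cut every piece longer than $\tau_*$ into pieces of length $\tau_*$. Run one step of (LM–ULMC) on each piece.

**Lemma 9.** This block uses $\widetilde O(\lambda\tau_*^{-3/2}+\lambda_*^{-1/2})$ queries. Under $\boldsymbol\pi$, its transport error relative to (ULD) satisfies $\mathcal D^2\lesssim\lambda\,d\,\tau_*^{15/2}$.

Neighboring windows overlap, so the proof replaces the exact steps in three passes. It is in Appendix A.2.

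## 5 Combining with shifted composition

### 5.1 From transport error to KL

The blocks of §4 are causal schemes. To check the second condition in (2.5), consider a rule on $[a,a+h]\subset[0,\lambda]$. At $s=a+uh$ we have $\lambda-s\ge(1-u)(\lambda-a)$. By Lemma 1(b), the rule contributes at most a constant times

$$h(\lambda-a)^{-1/2}\le\int_a^{a+h}(\lambda-s)^{-1/2}ds.$$

These integrals sum to $2\sqrt\lambda$. The other conditions follow directly from the definitions.

**Lemma 10 (Regularity).** The kernel $Q$ of a causal scheme of duration $\lambda$ satisfies

$$\mathsf{KL}(\delta_zQ\|\delta_{z'}Q)\lesssim|z-z'|_\lambda^2/\lambda.$$

**Proof.** By convexity, we may fix the auxiliary randomness. Run the scheme from $z$ with $B$, and from $z'$ with $B'=B+2^{-1/2}\int_0^\cdot\chi$. Denote the queries of the two runs by $g_i$ and $g_i'$.

Take $\chi=\chi^{\rm init}+\sum_i\chi^i$ as follows. By (2.4), let $\chi^{\rm init}$ displace the endpoint by $e^{\lambda A}(z-z')$. Let $\chi^i$ displace it by

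$$\int\mathcal E(\lambda-s)(g_i-g_i')\,\omega_i(ds),$$

using (2.4) on $[s,\lambda]$ for each $s$. Since $\chi^i$ vanishes before $t_i$, and $g_i'$ depends only on the path up to $t_i$, this defines an adapted process recursively in time. The two runs have the same output.

Put $H^2=\int_0^\lambda|\chi_s|^2ds$ and $\Delta=\sup_s|\bar X_s-\bar X_s'|$. By (2.4) and (2.5),

$$H\lesssim\lambda^{-1/2}|z-z'|_\lambda+\sqrt\lambda\,\Delta,\qquad \Delta\lesssim|z-z'|_\lambda+\sqrt\lambda\,H.$$

For small $\ell_0$, this gives $H^2\lesssim|z-z'|_\lambda^2/\lambda$. By the classical Girsanov theorem, the law of $B'$ has relative entropy at most $\mathbb EH^2/4$ with respect to Wiener measure. Apply data processing. ∎

Now divide $[0,\ell]$ into the blocks of a graded partition, with endpoints $t_j$ and lengths $\lambda_1,\dots,\lambda_J$. Let $K_j$ be the exact kernels and $Q_j$ causal schemes, where $Q_1$ and $Q_J$ are single Euler steps. The next argument is a form of shifted composition [AC24].

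**Lemma 11.** Let $\mathcal D_j$ be the transport error between $K_j$ and $Q_j$ under the law of $Z_{t_{j-1}}$. Then

$$\begin{aligned}&\mathbb E\,\mathsf{KL}(\delta_{Z_0}K_1\cdots K_J\,\|\,\delta_{Z_0}Q_1\cdots Q_J)\\&\qquad\lesssim\sum_{1<j<J}\frac{\mathcal D_j^2}{\lambda_j}+\sum_{j\in\{1,J\}}\int_{t_{j-1}}^{t_j}\|X_t-X_{t_{j-1}}\|^2dt.\end{aligned}$$

**Proof.** Set $Y_0=Z_0$. For $j<J$, given the past, draw $(Z_{t_j},Y_j)$ from an optimal coupling of $\delta_{Z_{t_{j-1}}}K_j$ and $\delta_{Z_{t_{j-1}}}Q_j$. Run the exact dynamics on the last block and set $Y_J=Z_\ell$.

Compare the law of $(Y_j)$ with that of the chain with kernels $Q_j$. Data processing, the chain rule and convexity bound the left side by

$$\sum_{j<J}\mathbb E\,\mathsf{KL}(\delta_{Z_{t_{j-1}}}Q_j\|\delta_{Y_{j-1}}Q_j)+\mathbb E\,\mathsf{KL}(\delta_{Z_{t_{J-1}}}K_J\|\delta_{Y_{J-1}}Q_J).$$

For the last term, use the weak triangle inequality $\mathsf{KL}(\mu\|\mu'')\le2\,\mathsf{KL}(\mu\|\mu')+\mathsf R_2(\mu'\|\mu'')$ with $\mu'=\delta_{Z_{t_{J-1}}}Q_J$. Girsanov's theorem bounds the first part by a constant times the stated integral. The Rényi divergence $\mathsf R_2$ equals $2\,\mathsf{KL}$ here, since Euler steps are Gaussians with a common covariance.

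By Lemma 10, all remaining terms sum to $O(\sum_{j<J}\mathcal D_j^2/\lambda_j)$. Finally, synchronous coupling and Cauchy–Schwarz bound $\mathcal D_1^2/\lambda_1$ by a constant times the integral over the first block. ∎

### 5.2 Process-level bounds

In both theorems, the algorithm starts at $\widehat Z_0=Z_0$ and applies the kernel $Q_1\cdots Q_J$ a total of $M$ times. Let $\mathbf P$ be the law of $(Z_0,Z_\ell,\dots,Z_{M\ell})$ and $\widehat{\mathbf P}$ the law of $(\widehat Z_0,\dots,\widehat Z_M)$. By the chain rule, $\mathsf{KL}(\mathbf P\|\widehat{\mathbf P})$ is a sum of $M$ terms of the form in Lemma 11. Throughout, $\ell\le\ell_0$ and $0<\varepsilon<1$. Longer lags are obtained by discarding observations.

**Theorem 12.** For (LD) under Assumption 1, suppose that $\mathsf{KL}(\mu_0\|\pi)<\infty$ and

$$\mathsf{KL}(\mu_0\|\pi)-\mathsf{KL}(\mu_{M\ell}\|\pi)\le\Sigma.$$

Then (LM–LMC) on a graded partition achieves $\mathsf{KL}(\mathbf P\|\widehat{\mathbf P})\le\varepsilon^2$ with

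$$N=\widetilde O\Big(M\Big[1+\frac{\ell\,(Md)^{1/4}}{\varepsilon^{1/2}}+\frac{(\ell^2\Sigma)^{1/3}}{\varepsilon^{2/3}}\Big]\Big)$$

gradient queries.

**Proof.** Use $n$ equal steps on each interior block. Let $\lambda_*$ be the largest number of the form $2^{-j}\ell$ not exceeding $\ell^2/n^2$.

Consider one observation interval, shifted to $[0,\ell]$, and let $\Sigma'$ be the relative entropy dissipated on it. By (2.2), $\mathsf{FI}(\mu_t)\lesssim\Sigma'/t$. An interior block of length $\lambda$ starts no earlier than time $\lambda$, so Lemma 6 gives

$$\mathcal D^2/\lambda\lesssim d\lambda^4/n^4+\Sigma'\lambda^2/n^3.$$

By (2.1), $\|b(X_t)\|\lesssim\sqrt{\Sigma'/t+d}$. Hence $\|X_t-X_s\|^2\lesssim|t-s|(\Sigma'+d)$, and the end blocks contribute $O(\lambda_*^2(\Sigma'+d))$.

Sum the geometric series in Lemma 11, then sum over the observation intervals. This yields

$$\mathsf{KL}(\mathbf P\|\widehat{\mathbf P})\lesssim Md\ell^4/n^4+\Sigma\ell^2/n^3.$$

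Choose $n$ to make this at most $\varepsilon^2$. The cost is $\widetilde O(Mn)$. ∎

**Remark.** This proof uses the gradient structure only through (2.2). It also applies to a stationary diffusion with any $1$-Lipschitz drift $b$ and invariant law $\mu$. In that case $\Sigma=M\ell\,\mathsf{FI}(\mu)$ is the total entropy production.

**Theorem 13.** For (ULD) under Assumption 1, with $Z_0\sim\boldsymbol\pi$, (LM–ULMC) on a graded partition achieves $\mathsf{KL}(\mathbf P\|\widehat{\mathbf P})\le\varepsilon^2$ with

$$N=\widetilde O\Big(\frac{M\,(Md)^{1/5}}{\varepsilon^{2/5}}\Big)$$

gradient queries. From any other initial law $\boldsymbol\mu_0$, the same algorithm satisfies

$$\mathsf{TV}(\mathbf P,\widehat{\mathbf P})\le\varepsilon\sqrt{1+\chi^2(\boldsymbol\mu_0\|\boldsymbol\pi)}.$$

**Proof.** Given $\eta\in(0,1/2)$, let $\lambda_*$ be the largest $2^{-j}\ell$, $j\ge0$, not exceeding $\eta^3$. Let $\tau_*$ be the largest $2^j\lambda_*$ not exceeding $\eta$. Use Lemma 9 on each interior block.

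If there are interior blocks, then $\lambda_*\asymp\eta^3$. There are $O(\log(1/\eta))$ of them, each costing $\widetilde O(\eta^{-3/2})$ queries. The end blocks contribute $O(d\lambda_*^3)$ to Lemma 11. Therefore

$$\mathsf{KL}(\mathbf P\|\widehat{\mathbf P})\lesssim Md\,\eta^{15/2}\log(1/\eta).$$

Choosing $\eta$ to make this at most $\varepsilon^2$ gives the first claim. For the second, apply Pinsker's inequality conditionally on $Z_0$, and then Cauchy–Schwarz under $\boldsymbol\pi$. ∎

### 5.3 The dissipation term is necessary

**Theorem 14.** There is an absolute $c>0$ with the following property. For every $d\ge2$ and all sufficiently large $\Sigma$, there are a law $\mu_0$ and a finite family of potentials with

$$\tfrac14I_d\preceq\nabla^2V\preceq I_d,\qquad\mathsf{KL}(\mu_0\|\pi)\le\Sigma.$$

Every randomized algorithm making at most $c\Sigma^{1/3}$ queries to $(V,\nabla V)$ has, for some potential in the family, total variation error at least $1/2$ relative to the law of (LD) at time $1$.

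The proof is in Appendix A.3. It leaves open whether equilibrium dynamics, like the well-conditioned stationary law, can be simulated with $d^{o(1)}$ queries.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 7

Let $X\sim\pi$, and let $\Xi_0,\Xi_1,\Xi_2$ be standard Gaussians in $\mathbb R^d$, all independent. For $\alpha\in\mathbb R^3$, put

$$X[\alpha]=X+\sum_j\alpha_j\Xi_j+\tfrac12|\alpha|^2b(X).$$

**Lemma 15 (Recentering).** If $|\alpha'|\le\delta\le1$, there is a copy $(X',\Xi')$ of $(X,\Xi)$ on the same probability space such that

$$X[\alpha]=X'[\alpha-\alpha']+O(\delta^3\sqrt d)\qquad\text{for all }|\alpha|\le\delta.$$

**Proof.** After a rotation of $\mathbb R^3$, assume $\alpha'=(s,0,0)$. Obtain $(X',\Xi_0')$ by running $\dot x=p$, $\dot p=b(x)$ for time $s$ from $(X,\Xi_0)$. Leave $\Xi_1,\Xi_2$ unchanged. This flow preserves $\boldsymbol\pi$, and

$$X'=X+s\Xi_0+\tfrac{s^2}2b(X)+O(s^3\sqrt d),\qquad \Xi_0'=\Xi_0+s\,b(X)+O(s^2\sqrt d).$$

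Also $b(X')=b(X)+O(s\sqrt d)$. After substitution, the coefficient of $b(X)$ in $X'[\alpha-\alpha']$ is

$$\tfrac{s^2}2+(\alpha_0-s)s+\tfrac12|\alpha-\alpha'|^2=\tfrac12|\alpha|^2.\qquad∎$$

**Reduction.** Let $\mathbb D$ be the open disc with diameter $C$, and let $t'$ be the end of the middle step. Let $\kappa(t)$ be either $e^{-(t'-t)}$ or $k(t'-t)/\tau$. Define the signed measure $a=\kappa\cdot(\boldsymbol\nu_2-\mathrm{Leb})$ on $C$. By Lemma 1,

$$|a|(C)\lesssim h,\qquad\Big|\int f\,da\Big|\lesssim h\theta\sup_{\mathbb D}|f|\quad\text{for holomorphic }f.\tag{A.1}$$

In particular, the constant subtracted in (4.2) contributes $O(h\theta\sqrt d)$. With $\phi_t=\mathbb E[b(X_t)\mid\mathcal G]$, it suffices to prove

$$\Big\|\int\phi_t\,a(dt)\Big\|\lesssim h\tau^3\sqrt d.$$

**A Gaussian model.** Let $f_1,f_2$ be an orthonormal basis of $\operatorname{span}\{1,e^u\}$ in $L^2[0,T]$. Take $X=X_0$, $\Xi_0=P_0$, and $\Xi_j=\int_0^Tf_j\,dB$ for $j=1,2$. These variables generate $\mathcal G$. Define

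$$\alpha_0(t)=k(t),\qquad\alpha_j(t)=\sqrt2\int_0^tk(t-u)f_j(u)\,du\quad(j=1,2),$$

$$v(t)=2\int_0^tk(u)^2du-\alpha_1(t)^2-\alpha_2(t)^2.$$

These functions are entire. For complex $|t|\le2T$ we have $|f_j(t)|\lesssim\tau^{-1/2}$, and hence

$$|\alpha_1(t)|+|\alpha_2(t)|\lesssim\tau^{3/2},\qquad|\dot\alpha(t)|\lesssim1,\qquad|\dot v(t)|\lesssim\tau^2.$$

Moreover, $v(t)\asymp\tau^3$ on the middle step. Indeed, as $T\to0$, $v(t)/T^3$ converges uniformly to twice the squared distance in $L^2[0,1]$ from $u\mapsto(t/T-u)_+$ to the affine functions. This distance is bounded below for $t/T\in[1/10,9/10]$.

Since $h\le c_0\tau^{3/2}$, we may fix $c_0$ so small that

$$w(s,t):=\tfrac12\Big\{v(s)+v(t)+\sum_j\big(\alpha_j(t)-\alpha_j(s)\big)^2\Big\}$$

has positive real part for all $s\in C$ and $t\in\mathbb D$.

Freezing the force at $X_0$ changes $X_t$ by $O(\tau^3\sqrt d)$. Both $\int_0^tk$ and $|\alpha(t)|^2/2$ equal $t^2/2+O(\tau^3)$. Thus

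$$X_t=X[\alpha(t)]+\sqrt{v(t)}\,\zeta_t+O(\tau^3\sqrt d),$$

where $\zeta_t$ is a standard Gaussian independent of $\mathcal G$.

Let $S$ be the semigroup of (LD), and put $g_t=S_{v(t)/2}b$. By synchronous coupling, $g_t$ is $O(1)$-Lipschitz and

$$\big|g_t(x)-\mathbb E\,b\big(x+\sqrt{v(t)}\,\zeta_t\big)\big|\lesssim\tau^3\big(|b(x)|+\sqrt d\big).$$

Fix $o\in C$ and apply Lemma 15 with $\alpha'=\alpha(o)$ and $\delta\lesssim\tau$. We obtain

$$\phi_t=\psi_t+O(\tau^3\sqrt d),\qquad\psi_t=g_t\big(X'[\alpha(t)-\alpha(o)]\big).\tag{A.2}$$

**Two-time correlations.** Fix $s,t\in C$. Apply Lemma 15 again, now to $X'$, with $\alpha'=\alpha(s)-\alpha(o)$ and $\delta\lesssim\tau^{3/2}$. Up to $O(\tau^{9/2}\sqrt d)$, the arguments of $g_s$ and $g_t$ in (A.2) become

$$X''\qquad\text{and}\qquad X''[\alpha(t)-\alpha(s)].$$

This pair is an Euler step of (LD) from $\pi$, of length $q=|\alpha(t)-\alpha(s)|^2/2\lesssim\tau^3$. It can be coupled within $O(\tau^{9/2}\sqrt d)$ of $(Y_0,Y_q)$, where $Y$ is a stationary solution of (LD). Hence

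$$\|\psi_t-\psi_s\|=\|g_t(Y_q)-g_s(Y_0)\|+O(\tau^{9/2}\sqrt d).$$

The first term on the right is $O(\tau^{3/2}\sqrt d)$, because $\|g_t-b\|_{L^2(\pi)}\lesssim\tau^{3/2}\sqrt d$. The squares of the two norms therefore differ by $O(\tau^6d)$. Expanding them and using the self-adjointness of $S$ gives

$$\mathbb E\langle\psi_s,\psi_t\rangle=\langle b,S_{w(s,t)}b\rangle_{L^2(\pi)}+m(s)+m(t)+O(\tau^6d),$$

where $m(t)=\frac12\big(\|\psi_t\|^2-\|g_t\|_{L^2(\pi)}^2\big)=O(d)$.

By the spectral theorem, $w\mapsto\langle b,S_wb\rangle_{L^2(\pi)}$ is holomorphic and bounded by $2d$ on $\{\operatorname{Re}w>0\}$. For each $s\in C$, the first term is thus holomorphic and $O(d)$ for $t\in\mathbb D$. Each $m$ term is constant in one variable. Integrating against $a\otimes a$ and using (A.1),

$$\Big\|\int\psi_t\,a(dt)\Big\|^2\lesssim h^2\theta d+h^2\tau^6d.$$

Since $\theta=\tau^6$, this and (A.2) complete the proof. ∎

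### A.2 Proof of Lemma 9

The query count follows by summing $\widetilde O(\tau^{-1/2})$ over the steps. For the error, put

$$\varrho=\tau_*^{15/4}\sqrt d,\qquad\bar\tau=\min(\tau_*,\lambda),\qquad[z]=\bar\tau|z|_{\bar\tau}.$$

For every step length $\tau$ in the block,

$$\tau|z|_\tau\le[z]\le\min\{\bar\tau|z|_\tau,\ \lambda|z|_\lambda\}.\tag{A.3}$$

Color the steps other than the first and last by $1,2,3$ cyclically. Let $Z^c$ be the chain that uses (LM–ULMC) on the steps of color at most $c$, and the exact dynamics elsewhere. All chains start at the same $z\sim\boldsymbol\pi$. We prove by induction on $c$ that:

1. At every breakpoint, the law of $Z^c$ is within $O(\varrho)$ of $\boldsymbol\pi$ in $W_2$ for the norm $[\cdot]$.
2. For $c\ge1$, the transport error between $Z^{c-1}$ and $Z^c$ over the block is $O(\sqrt\lambda\,\varrho)$.

For $c=0$, claim 1 is stationarity. For $c\ge1$, the windows centered at the steps of color $c$ are disjoint. Outside them, the two chains have identical kernels.

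On such a window, the linear parts of the two maps agree. By (2.6), the distance $W_2(\delta_zK,\delta_zK')$ and the difference of means are therefore $O(\tau^2)$-Lipschitz functions of $z$ in $|\cdot|_\tau$. By (A.3) and claim 1 for $c-1$, replacing $\boldsymbol\pi$ by the law of $Z^{c-1}$ changes each local error by $O(\tau\varrho)$. Lemma 8 then gives

$$\mathcal D\lesssim\sqrt\tau\,\varrho,\qquad\mathcal M\lesssim\tau\varrho.$$

Lemma 5 yields $\|Z^c-Z^{c-1}\|_\lambda\lesssim\sqrt\lambda\,\varrho$ at every breakpoint that is not interior to a window. This proves claim 2, and by (A.3) also claim 1 at those breakpoints.

For a breakpoint inside a window, continue synchronously from the start of the window. The initial discrepancy grows by at most a constant factor in $[\cdot]$. By (4.2), (2.6) and claim 1 for $c-1$, the middle step adds an error $e$ with

$$\|e\|_\tau\lesssim\tau^{11/4}\sqrt d+\tau\varrho.$$

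By (A.3), this is $O(\varrho)$ in $[\cdot]$, which completes the induction.

It remains to replace the first and last exact steps of $Z^3$. The same pathwise estimate bounds each new error by

$$O(\lambda_*^{11/4}\sqrt d+\lambda_*\varrho)=O(\sqrt\lambda\,\varrho),$$

using $\lambda_*\lesssim\tau_*^3$. By (B.1) below, the subsequent steps enlarge it by at most a constant factor in $|\cdot|_\lambda$. The triangle inequality finishes the proof. ∎

### A.3 Proof of Theorem 14

We embed the classical hard instance for randomized integration [Bak59], as is done for pathwise error in [CLW21]. It suffices to take $d=2$, since independent stationary Gaussian coordinates can be appended.

Fix a smooth, nonzero $\varphi\ge0$ supported in $(0,1)$. For independent uniform signs $\epsilon_i$, let

$$f(x)=\eta L\sum_{i=3n}^{4n-1}\epsilon_i\,\varphi(x/L-i),\qquad V(x,y)=\tfrac14(x^2+y^2)-f(x)L\sin(y/L).$$

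Then $\nabla^2V=\frac12I_2+O(\eta)$, so the Hessian bounds hold for small $\eta$. Also $V(0)=0$ and $\nabla V(0)=0$. For $\mu_0=N((4nL,0),I_2)$, it follows that $\mathsf{KL}(\mu_0\|\pi)\lesssim1+n^2L^2$.

Define

$$x_t=4nLe^{-t/2},\qquad y_t=\int_0^te^{-(t-s)/2}f(x_s)\,ds.$$

The path $x_t$ crosses every bump before time $1$, spending time $\asymp1/n$ in each. Hence $y_1=\sum_ia_i\epsilon_i$ with $a_i\asymp\eta L/n$. Put $\varsigma=\|y_1\|\asymp\eta L/\sqrt n$. Likewise, $\|y_t\|\lesssim\varsigma$ for $t\le1$.

The velocity of $(x_t,y_t)$ differs from $-\nabla V(x_t,y_t)$ by $O(\eta|y_t|)$. Let $Y$ be the second coordinate of (LD) at time $1$. Grönwall's inequality gives

$$\|Y-y_1\|\lesssim1+\eta\varsigma.\tag{A.4}$$

Each oracle answer depends on at most one sign. After $n/2$ queries, at least $n/2$ signs remain independent and uniform, given the revealed signs and the algorithm's randomness. Let $\widehat Y$ be the second coordinate of the output. By the Berry–Esseen theorem, there is $c_1>0$, independent of $\eta$ and $L$, such that for large $n$,

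$$\mathbb P(|\widehat Y-y_1|\le c_1\varsigma)\le1/4.$$

Choose $\eta$ small, and then $L=C\sqrt n$ with $C$ large. By (A.4) and Chebyshev's inequality,

$$\mathbb P(|Y-y_1|\le c_1\varsigma)\ge3/4.$$

The total variation error, averaged over the signs, is therefore at least $1/2$. Since $n^2L^2\asymp n^3$, we may take $n\asymp\Sigma^{1/3}$. ∎

## Appendix B: Helper lemmas

**Proof of Lemma 1.** Averaging over $U$ turns $\int f\,d\nu$ into $\int_{-R}^Rf(u(y))u'(y)\,dy$, and $u(-R)=1-u(R)\le\theta$. This proves (a). Part (b) follows from $u'(y)(1-u(y))^{-1/2}\le e^{-|y|/2}$.

For (c), note that $u(y)=\frac12+\frac12\tanh(y/2)$ maps the strip $|\operatorname{Im}y|\le1$ into the disc. On this strip, $H=(f\circ u)\,u'$ satisfies $|H(y)|\lesssim e^{-|\operatorname{Re}y|}$. Shifting the contour gives $|\int H(y)e^{-i\xi y}dy|\lesssim e^{-|\xi|}$. By Poisson summation, the untruncated rule has error $O(\sum_{j\ge1}e^{-jR})$. Truncation adds $O(e^{-R})$. ∎

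**Proof of Lemma 5.** By (2.6) and the form of $A$, an admissible map $\Theta$ of duration $\tau_i\le\lambda$ satisfies

$$|\Theta(z)-\Theta(z')-(z-z')|_\lambda\le\eta_i|z-z'|_\lambda,\qquad\eta_i=C\tau_i/\lambda.\tag{B.1}$$

Realize $K_i'$ by such a map, and set $Z_i'=\Theta(Z_{i-1}')$. Given the past, couple $Z_i$ optimally with $\Theta(Z_{i-1})$. The difference $\Theta(Z_{i-1})-Z_i$ has norm at most $\mathcal D_i$, and its conditional mean has norm at most $\mathcal M_i$. Thus $\Delta_i=\|Z_i-Z_i'\|_\lambda$ obeys

$$\begin{aligned}\Delta_i^2&\le(1+\eta_i)^2\Delta_{i-1}^2+2\Delta_{i-1}(\mathcal M_i+\eta_i\mathcal D_i)+\mathcal D_i^2\\&\le(1+C'\eta_i)\Delta_{i-1}^2+C'\mathcal D_i^2+\mathcal M_i^2/\eta_i.\end{aligned}$$

Iterate, using $\sum_i\eta_i\le C$. ∎
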